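\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\R{\mathbb{R}}
\newcommand\Zscr{\mathcal{Z}}
\newcommand\poly{\mathrm{poly}}
\newcommand\rt{\mathrm{root}}

\title{When Accurate Features Suffice for \\ Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Van Roy and Dong \cite{VRD} used the eluder dimension to show that $d$ features with approximation error $\epsilon$ let a bandit learner attain a loss proportional to $\epsilon$ in about $d$ trials. We establish a counterpart for reinforcement learning, assuming only that the features approximate the optimal value function. In a deterministic system with horizon $H$ and a fixed number $A$ of actions, a loss of $\poly(d,H)\,\epsilon$ is attainable, up to logarithms, and about $d^A$ episodes are both sufficient and necessary. The best earlier guarantee scales with $\epsilon^{1/A}$. Our guarantee extends to generalized linear models with smooth links and, given a simulator, to state value approximation in stochastic systems. Smoothness is essential. With a leaky rectifier as the link, $2^{\Omega(d)}$ episodes are required even with two actions and exponentially small error, although the eluder dimension is about $d$.
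\end{abstract}

\section{Introduction}

Du, Kakade, Wang, and Yang \cite{DKWY} proved that reinforcement learning can take exponentially many episodes even when the system is deterministic, offers two actions, and has an optimal action value function $Q^*$ that $d$ known features approximate uniformly within $\epsilon$. Van Roy and Dong \cite{VRD}, and independently Lattimore, Szepesv\'ari, and Weisz \cite{LSW}, examined the bandit problem at the core of that proof. It is hard only when $\epsilon\sqrt{d}$ is large: about $d$ trials locate an action whose loss is about $\epsilon\sqrt{d}$. The explanation given in \cite{VRD} is that linear functions have small {\it eluder dimension} \cite{RVR}. This leaves the question that prompted the exchange. Does an accurate approximation of $Q^*$, drawn from a class of small eluder dimension, make reinforcement learning efficient in such systems?

Several lines of work give partial answers. For deterministic systems with $\epsilon=0$, Wen and Van Roy \cite{WVR} bound the number of suboptimal episodes by the eluder dimension; they treat misspecification only for state aggregation. Du, Lee, Mahajan, and Wang \cite{DLMW} allow $\epsilon>0$, provided that every suboptimal action is worse by a gap of order $\epsilon\sqrt d$. Without a gap, the number $A$ of actions matters. Weisz, Amortila, and Szepesv\'ari \cite{WAS} proved an exponential lower bound for exactly linear $Q^*$, noisy rewards, and exponentially many actions. Weisz, Szepesv\'ari, and Gy\"orgy \cite{WSG} obtained $2^{\Omega(\min\{A,\,d^{1/4},\,H^{1/2}\})}$ for horizon $H$. On the positive side, TensorPlan \cite{TensorPlan,WSG} attains loss $\epsilon'$ with $(dH/\epsilon')^{O(A)}$ calls to a simulator, but under misspecification its guaranteed loss is $\poly(d,H)\,\epsilon^{1/A}$ \cite[Section 2]{WSG}. To our knowledge, even for two actions, no method with polynomially many trials was known to amplify $\epsilon$ by only a polynomial factor.

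We find that the answer is governed by the number of actions and by the curvature of the representation.
\begin{enumerate}
\item For fixed $A$, the loss can be made linear in $\epsilon$. Up to logarithms, all but $d^A$ episodes lose at most $\poly(d,H)\,\epsilon$. This requires no gap and no simulator, and it holds for generalized linear models with a smooth link, such as the logistic function. In the stochastic setting of TensorPlan, the same method improves the loss from $\epsilon^{1/A}$ to $\epsilon$, and the dependence of the sample size on accuracy from $(1/\epsilon')^{O(A)}$ to the optimal $(1/\epsilon')^2$.
\item The exponent $A$ in the number of episodes is exact. In particular, no polynomial bound is possible if $A$ tends to infinity, however slowly. The bound of \cite{WSG} gives this only when $A$ outgrows $\log d$.
\item Small eluder dimension does not suffice. If the link has a single kink, however slight, then $2^{\Omega(d)}$ episodes can be required with two actions and error $2^{-d}$. Generalized linear models behave like linear ones in bandit learning \cite{RVR}, and in reinforcement learning under closure assumptions \cite{WWDK}. Here they are exponentially harder.
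\end{enumerate}

Section \ref{se:problem} sets out the learning problem. Section \ref{se:lower} presents the two lower bounds and the examples behind them. Section \ref{se:upper} states the upper bounds, which are proved in the appendix. Section \ref{se:discussion} compares the resulting regimes and describes what remains open.

\section{A Reinforcement Learning Problem}
\label{se:problem}

A deterministic system has $H$ periods, and each state belongs to one of them. At a state $s$, the agent chooses one of $A\geq 2$ actions. Its choice $a$ determines a reward $r(s,a)$ and a state of the next period, both of which it then observes. A {\it trial} is one episode of $H$ such steps. Let $Q^*(s,a)$ be the largest total reward obtainable by taking $a$ at $s$ and continuing to the end of the episode, and let $V^*(s)=\max_a Q^*(s,a)$. An episode, or its sequence of actions, is {\it $\epsilon'$-optimal} if its total reward is at least $V^*(s_1)-\epsilon'$, where $s_1$ is its initial state.

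At each state it visits, the agent sees a feature vector $\phi(s,a)\in\R^d$ for every action, with $\|\phi(s,a)\|_2\leq 1$. It knows a radius $B\geq 1$ and a {\it link} $\sigma:[-B,B]\to\R$ such that, for some $\kappa\geq 1$,
$$\frac{1}{\kappa}\leq \frac{\sigma(u)-\sigma(u')}{u-u'}\leq 1 \qquad \mbox{for all } u\neq u'.$$
The {\it curvature} $M$ of the link is the Lipschitz constant of $\sigma'$, with $M=\infty$ if there is none. The agent also knows a number $\epsilon>0$ such that, for some $\theta^*$ with $\|\theta^*\|_2\leq B$,
\begin{equation}
\label{eq:accuracy}
\left|Q^*(s,a)-\sigma\big(\phi(s,a)^\top\theta^*\big)\right|\leq\epsilon \qquad \mbox{for all } (s,a).
\end{equation}
Nothing else is assumed about rewards or transitions. Separate coefficients for each period can be accommodated by stacking them into one vector.

The identity link, for which $\kappa=1$ and $M=0$, gives the linear model of \cite{DKWY}. For every link, the class has eluder dimension $\tilde O(\kappa^2 d)$ \cite{RVR}, whatever the curvature. Throughout, $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

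\section{Two Lower Bounds}
\label{se:lower}

We say that an agent {\it succeeds with tolerance $\epsilon'$} on a family of systems if, on each of them, it outputs an $\epsilon'$-optimal sequence of actions with probability at least $1/2$. In both of the following results, the members of the family share their initial state, transitions, and features, all of which may be revealed in advance.

\begin{theorem}
\label{th:actions}
For all $A\geq 2$, $d\geq 10A^2$, and $\epsilon\in(0,1/4]$, there is a family of deterministic systems with $A$ actions and horizon $H\leq 2A(\log_2 d)^2\lceil\log_2(1/\epsilon)\rceil$, satisfying \eqref{eq:accuracy} with the identity link and $B=A\log_2 d$, on which success with tolerance $1/2$ requires at least
$$\frac{1}{2H}\max\left\{2,\ \frac{d}{10A^2\log_2 d}\right\}^A-1$$
trials.
\end{theorem}

\begin{theorem}
\label{th:kink}
Let $\kappa\in(1,4]$, and let $\sigma(u)=\max\{u,u/\kappa\}$ be the leaky rectifier. For all $d\geq 2$ and $\epsilon\in(0,1/16]$, there is a family of deterministic systems with two actions and horizon $H=d\lceil 2\log_\kappa(1/\epsilon)\rceil$, satisfying \eqref{eq:accuracy} with $B=1$, on which success with tolerance $1/20$ requires at least
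$$\frac{1}{4H}\exp\left(\frac{(\kappa-1)^2(d-1)}{162}\right)-1$$
trials. For every $M\geq 1/\epsilon$, the same holds for a link with slopes in $[1/\kappa,1]$ and curvature $M$.
\end{theorem}

Both examples follow a plan due to \cite{WAS}: values shrink geometrically with time, and rewards are informative only after a lucky guess. As in \cite{WSG,KLLM}, guesses are spelled out one coordinate at a time. What is new is how the values are made to shrink. We isolate the common part of the argument first.

Let $\Zscr$ be a finite set of secrets. Take the complete $A$-ary tree of depth $H$, and write $sa$ for the child of vertex $s$ under action $a$. Give each vertex a {\it label} $v_s:\Zscr\to\R$. Put
$$r_s=v_s-\max_a v_{sa}$$
at internal vertices and $r_s=0$ at leaves. In {\it system $z$}, episodes begin at the root, and action $a$ leads from $s$ to $sa$ and pays $r_{sa}(z)$. When we specify fewer than $A$ children for a vertex, the others are copies of one of them.

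\begin{lemma}
\label{le:tree}
Suppose that $r_\rt=0$ and that $|v_s|\leq\delta$ at every leaf. Suppose also that there are constants $c_s$, equal to zero at the root and the leaves, such that
\begin{enumerate}
\item[(i)] for each $s$, we have $r_s(z)=c_s$ for all but a fraction $p$ of the secrets;
\item[(ii)] the sum of $c_s$ along any path from the root to a leaf is at most $v_\rt(z)-g$, for every $z$.
\end{enumerate}
Then $|Q^*(s,a)-v_{sa}(z)|\leq\delta$ in system $z$, and success with a tolerance below $g-\delta$ requires at least $1/(2Hp)-1$ trials.
\end{lemma}

\begin{proof}
If $sa$ is a leaf, then $Q^*(s,a)=0$. Otherwise $Q^*(s,a)$ and $v_{sa}(z)$ obey the same Bellman recursion. The first claim follows by backward induction, and it gives $V^*(\rt)\geq v_\rt(z)-\delta$.

Run an agent that uses $T$ trials on the system that pays $c_{sa}$ in place of $r_{sa}(z)$, and draw $z$ uniformly and independently. The trials and the output together involve at most $(T+1)H$ rewards. With probability at least $1-(T+1)Hp$, all of them agree with those of system $z$. On that event, the agent produces the same output in system $z$, and by (ii) this output loses at least $g-\delta$. Success therefore requires $(T+1)Hp\geq 1/2$.
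\end{proof}

\begin{proof}[Proof of Theorem \ref{th:actions}]
Let $k\geq 1$ be the largest integer with $5A^2k2^k\leq d$. Then $k+1\leq\log_2 d$, and maximality gives $2^k>d/(10A^2\log_2 d)$. A secret $z\in\{0,1\}^{Ak}$ consists of $A$ blocks of $k$ bits.

A {\it literal} is one of the functions $0$, $1$, $z_j$, or $1-z_j$. A {\it term} is a literal multiplied by the indicator that a given block begins with a given, possibly empty, string. Omitting the literal $0$, there are
$$(2Ak+1)\,A\,(2^{k+1}-1)\leq 5A^2k2^k\leq d$$
terms. Let $\theta^*$ list their values at $z$, padded with zeros. Exactly $(Ak+1)A(k+1)$ entries equal one, so $\|\theta^*\|_2\leq A(k+1)\leq B$. Every label will be a combination of terms whose coefficients are nonnegative and sum to at most one. We take $\phi(s,a)$ to be the coefficient vector of $v_{sa}$.

The tree is built in rounds $i=0,1,\ldots$. Put $m=2(A-1)(k+1)$ and $\lambda_i=2^{-i}/(2(A-1)(2k+1))$. Round $i$ starts from a label
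\begin{equation}
\label{eq:round}
2(A-1)k\lambda_i+\lambda_i\sum_{j=1}^m x_j,
\end{equation}
where $x_1,\ldots,x_m$ are literals. These coefficients sum to $2^{-i}$. At the root every $x_j$ is the constant $1$, so $v_\rt=1$. A child's label is obtained by rewriting one summand of its parent's label, in one of three ways.

{\it Extend.} The literals $x_1,\ldots,x_m$ are treated in turn. When the turn of $x_j$ begins, at most $A-1$ earlier summands are {\it held}, each attached to a different block. Attach $x_j$ to the first free block. Over $k$ steps, the agent spells out a guess for that block. If the guess so far is the string $u$, the summand is $\lambda_i x_j{\bf 1}(\mbox{block begins with } u)$, and the two children replace $u$ by $u0$ and by $u1$. The parent's label is the maximum of the two, so $r_s=0$. After $k$ steps the summand becomes held.

{\it Delete.} Whenever $A$ summands are held, the next step offers $A$ actions, and action $a$ deletes the summand attached to block $a$. Here $r_s$ is the minimum of the held summands. It is zero unless the guesses for all $A$ blocks are correct, which happens for only one secret.

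{\it Factor.} After $x_m$ has been treated, $A-1$ summands are held. Each is $\lambda_i$ times a product of $k+1$ literals, and
$$y_0y_1\cdots y_k=\max\{y_0+\cdots+y_k-k,\ 0\}.$$
For each held summand, one step lets the agent choose between these two expressions, so again $r_s=0$. Either expression is a sum of $k+1$ literals minus $k$; for the second, use $k$ ones and a zero. We absorb $-k\lambda_i$ into the constant.

The round ends with the label $(A-1)k\lambda_i$ plus $\lambda_i$ times a sum of $m/2$ literals. Listing each literal twice puts this in the form \eqref{eq:round} for $i+1$. During the round, the coefficients stay nonnegative and their sum never increases. The round takes $mk+(m-A+1)+(A-1)=2(A-1)(k+1)^2$ steps.

Stop after $\lceil\log_2(1/\epsilon)\rceil$ rounds. Lemma \ref{le:tree} applies with $\delta=\epsilon$, $c_s=0$, $p=2^{-Ak}$, and $g=1$.
\end{proof}

In that example, shrinking the values required a choice among $A$ actions. In the next, the kink does this work.

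\begin{proof}[Proof of Theorem \ref{th:kink}]
Let $n=d-1$ and $\Zscr=\{-1,1\}^n$, and write $\langle w,z\rangle=\frac1n\sum_j w_jz_j$. Put
$$\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\mbox{so that}\qquad \frac{1+\gamma}{1-\gamma}=\sqrt\kappa\quad\mbox{and}\quad\frac{\kappa-1}{9}\leq\gamma\leq\frac13.$$
Each label has the form $\sigma(\ell(z))$ with $\ell$ affine. Round $i$ uses $\lambda=\kappa^{-i/2}/8$ and $\mu=\sqrt\kappa\,\lambda$. It starts from
$$\ell(z)=\lambda\big(\gamma+\langle w,z\rangle\big),$$
where $w$ is the guess made in the previous round, and $w=0$ in round $0$.

In steps $j=1,\ldots,n$ of the round, the agent chooses $w'_j\in\{-1,1\}$, and the summand $\lambda w_jz_j/n$ of $\ell$ is replaced by
$$\frac1n\big(\lambda w_jw'_j+\mu(w'_jz_j-1)\big).$$
This leaves $\ell(z)$ unchanged if $w'_j=z_j$. Otherwise it does not increase $\ell(z)$, because $\mu\geq\lambda$. Since $\sigma$ is increasing, $r_s=0$ at these vertices. After $n$ steps,
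$$\ell(z)=\lambda\gamma+\lambda\langle w,w'\rangle-\mu+\mu\langle w',z\rangle.$$
In the last step of the round, both actions lead to
$$\ell'(z)=\frac{\mu}{\kappa}\big(\gamma+\langle w',z\rangle\big).$$
Since $\mu/\kappa=\lambda/\sqrt\kappa$, this is the starting form for round $i+1$.

Suppose that $|\langle w',z\rangle|\leq\gamma$. By Hoeffding's inequality, this holds for all but a fraction $p=2e^{-n\gamma^2/2}$ of the secrets. Then $\ell(z)\leq\lambda(1+\gamma)-\mu(1-\gamma)=0$ and $\ell'(z)\geq0$, so in the last step
$$r_s(z)=\frac{\ell(z)}{\kappa}-\ell'(z)=\frac{\lambda\gamma+\lambda\langle w,w'\rangle-\mu(1+\gamma)}{\kappa}.$$
The right side does not depend on $z$, and we take it as $c_s$. It is never positive. In round $0$ it is at most $\lambda\gamma-\lambda/\sqrt\kappa\leq v_\rt-1/16$. Stop after $\lceil2\log_\kappa(1/\epsilon)\rceil$ rounds, at which point labels are at most $(1+\gamma)\epsilon/8\leq\epsilon/6$ in absolute value. Lemma \ref{le:tree} applies with $\delta=\epsilon/6$ and $g=1/16$, and $g-\delta>1/20$.

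Each affine function above is $b_0+\sum_j b_jz_j$ with $|b_0|\leq10\lambda/3$ and $|b_j|\leq2\lambda/n$. It equals $\phi^\top\theta^*$ for
$$\phi=\sqrt2\,\big(b_0,\sqrt n\,b_1,\ldots,\sqrt n\,b_n\big),\qquad\theta^*=\frac{1}{\sqrt2}\big(1,z/\sqrt n\big),$$
and both vectors have norm at most one. This proves \eqref{eq:accuracy}.

For the final claim, modify $\sigma$ on the interval of length $(1-1/\kappa)/M$ centered at zero, letting the derivative rise linearly from $1/\kappa$ to $1$. The new link has curvature $M$ and differs from $\sigma$ by at most $1/(8M)\leq\epsilon/8$. The same systems and features therefore satisfy \eqref{eq:accuracy} with the new link.
\end{proof}

Two variants of Lemma \ref{le:tree} carry these bounds to other models. First, noise can replace misspecification. Let the step into a leaf $s$ pay $\pm1$ with mean $v_s(z)$. Then $Q^*(s,a)=v_{sa}(z)$ exactly. Such a payment can be coupled to agree with a fair coin except with probability $\delta/2$, so the proof goes through with $\max\{p,\delta\}$ in place of $p$.

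Second, $r_s(z)$ can be paid on leaving $s$ instead of on entering it. Total rewards are unchanged, and now $v_s(z)$ approximates $V^*(s)$. A simulator call reveals just one reward, so an agent that makes $T$ calls and plays one episode loses $g-\delta$ with probability at least $1-(T+H)p$. In this variant of the second example, $Q^*(s,a)$ is still approximated by a label: by $v_s$ in the last step of a round and by $v_{sa}$ elsewhere. Hence Theorem \ref{th:kink} holds even when the link represents both $Q^*$ and $V^*$ at every state. For the identity link, exact representation of both permits efficient learning with any number of actions \cite{Bilinear}.

\section{An Upper Bound}
\label{se:upper}

Our guarantee is expressed through the quantities
$$n_0=\left\lceil10\,d\ln\frac{4B}{\epsilon}\right\rceil,\qquad n_1=\left\lceil10\,A\binom{d+A}{A}\ln\frac{4B}{\epsilon}\right\rceil,$$
$$\Gamma=\big(64\,\kappa H\sqrt{n_0}\big)^A\sqrt{n_1}.$$
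For fixed $A$, we have $n_0+n_1=\tilde O(d^A)$ and $\Gamma=\tilde O((\kappa dH)^A)$.

\begin{theorem}
\label{th:upper}
Let $\epsilon'\in(0,1]$, and suppose that
\begin{equation}
\label{eq:conditions}
\epsilon'\geq3H\Gamma\epsilon\qquad\mbox{and}\qquad\epsilon M\leq\frac{1}{\kappa^2\Gamma^2}.
\end{equation}
There is an agent such that, in every deterministic system satisfying \eqref{eq:accuracy} and for every sequence of initial states, fewer than $n_0+n_1$ episodes fail to be $\epsilon'$-optimal. The agent identifies an $\epsilon'$-optimal episode within $n_0+n_1$ trials.
\end{theorem}

\noindent For the linear model, the second condition in \eqref{eq:conditions} always holds.

The same algorithm applies in the setting of \cite{TensorPlan}. Consider a Markov decision process with horizon $H$, $A$ actions, random transitions, random rewards in $[-1,1]$, and $|V^*|\leq1$. Features, again of norm at most one, are now attached to states, and \eqref{eq:accuracy} is replaced by
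\begin{equation}
\label{eq:accuracyV}
\left|V^*(s)-\sigma\big(\phi(s)^\top\theta^*\big)\right|\leq\epsilon\qquad\mbox{for all }s.
\end{equation}
The agent may call a simulator with any action and any state it has already seen. It receives an independent sample of the reward and the next state, along with the features of that state.

\begin{theorem}
\label{th:stochastic}
Let $\epsilon'\in(0,1]$, and suppose that \eqref{eq:conditions} holds. There is an agent that, in every such process satisfying \eqref{eq:accuracyV}, earns expected total reward at least $V^*(s_1)-\epsilon'$ in an episode while making at most
$$C\,\kappa AH^2\sqrt{n_0}\;n_1\,\frac{\ln^2(1/\epsilon)}{\epsilon^2}$$
simulator calls, where $C$ is a universal constant.
\end{theorem}

\noindent Any upper bound on the true error may serve as $\epsilon$. If the representation is exact, we may choose $\epsilon$ as large as \eqref{eq:conditions} allows. For fixed $A$, the number of calls is then $\poly(\kappa,d,H)\cdot\tilde O(1/\epsilon'^2+M^2)$. Dependence on $1/\epsilon'^2$ is needed already to compare two noisy arms.

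The proof builds on an observation from \cite{TensorPlan}. The Bellman equation at a state forces one of $A$ residuals to vanish, and hence their product, which is linear in a tensor power of the coefficients. Under misspecification, one factor is of order $\epsilon$ while the others can be of order one. A violation of size $\epsilon'$ makes the product only about $\epsilon'^A$. This mismatch is the source of the loss $\epsilon^{1/A}$.

Our agent tests the Bellman equation only where every value involved is already known to within about $\tau=\Gamma\epsilon$. There, residuals much larger than $\tau$ can be dropped from the product. The comparison is then between $\epsilon\tau^{A-1}$ and a multiple of $\tau^A$, so only the ratio $\epsilon/\tau$ matters. On the same scale, a smooth link is nearly linear. To reach such places, the agent moves on to any successor whose value is still uncertain, as in the recursion of \cite{DLMW}. Each attempt ends either in a violated Bellman equation or in a sharp estimate of an uncertain value, and an eluder argument bounds the number of each.

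\section{Discussion}
\label{se:discussion}

Theorem \ref{th:upper} says that accurate features suffice for efficient reinforcement learning, and Theorems \ref{th:actions} and \ref{th:kink} mark the limits of that statement. In the systems of Theorem \ref{th:actions}, the horizon grows only logarithmically with $d$ and $1/\epsilon$. For fixed $A$, $\epsilon=d^{-2A}$, and large $d$, they satisfy \eqref{eq:conditions}. The two bounds then apply to the same systems and agree up to logarithmic factors.

The bandit problem has a single complementarity condition, which asks that $\epsilon\sqrt d$ be small \cite{VRD}. Reinforcement learning has a second one, between error and curvature. The upper bound holds when $\epsilon M$ is below an inverse polynomial, and the lower bound holds when $\epsilon M\geq1$. Table \ref{ta:regimes} collects the regimes.

\begin{table}[h]
\centering
\begin{tabular}{lll}
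\hline
Regime & Worst-case trials & Source \\
\hline
$\epsilon=0$, any link, any $A$ & $O(d)$ & \cite{WVR} \\
$\epsilon>0$ satisfying \eqref{eq:conditions}, fixed $A$ & $\tilde\Theta(d^A)$ & Theorems \ref{th:actions} and \ref{th:upper} \\
$\epsilon M\geq1$, $A=2$, fixed $\kappa>1$ & $2^{\Omega(d)}/H$ & Theorem \ref{th:kink} \\
\hline
\end{tabular}
\caption{Trials needed in deterministic systems. The lower bounds use the horizons stated in the theorems. For fixed $\kappa$, the eluder dimension is $\tilde O(d)$ in every row.}
\label{ta:regimes}
\end{table}

The eluder dimension cannot distinguish these rows because it measures extrapolation from observed values. A bandit learner observes values, and it can undo any link by inverting it. A reinforcement learner observes rewards, which are differences between values. A difference of two leaky rectifiers can be constant over most of its domain and rise elsewhere. It then hides a needle just as an ordinary rectifier does, and ordinary rectifiers have exponential eluder dimension \cite{LKFS}. Accordingly, the features in Theorem \ref{th:kink} reveal nothing about the secret, even when $\epsilon\sqrt d$ is exponentially small.

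A grey region remains. For fixed $A$, we amplify the error by about $d^AH^{A+1}$, while the examples of \cite{DKWY,LSW} force a factor of only about $\sqrt d$. We have not determined the best power of $d$ attainable with polynomially many trials. Our upper bounds also count trials and not computation. Polynomial running time is unlikely even with three actions and the identity link \cite{KLLM}.

\appendix

\section{Proofs of Theorems \ref{th:upper} and \ref{th:stochastic}}

One procedure serves for both theorems. A {\it node} $x$ is a state-action pair in Theorem \ref{th:upper} and a state in Theorem \ref{th:stochastic}. Write $f_\theta(x)=\sigma(\phi(x)^\top\theta)$. A terminal node $\bot$ follows period $H$, and $f_\theta(\bot)=0$ for every $\theta$.

An {\it expansion} of $x$ produces, for each action $a$, a number $\hat r_a$ and a finitely supported distribution $\hat p_a$ over nodes of the next period. The nodes in these supports are the {\it successors}. We write $\hat p_af$ for the mean of $f$ under $\hat p_a$, and define the residuals of the expansion by
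$$L_a(\theta)=f_\theta(x)-\hat r_a-\hat p_af_\theta,\qquad\Delta(\theta)=\min_aL_a(\theta).$$

In a deterministic system, the agent expands a state-action pair by playing it. Each $\hat r_a$ is the observed reward, and $\hat p_a$ is the point mass at $(s',a)$, where $s'$ is the next state, or at $\bot$ in the last period. We call every such expansion {\it accurate}. With a simulator, $\hat r_a$ and $\hat p_a$ are the mean reward and the empirical distribution of next states over a fresh batch of calls. That expansion is accurate if $|\hat r_a+\hat p_aV^*-Q^*(x,a)|\leq\epsilon$ for every $a$. In both cases, the Bellman equation and the bound on approximation error show that an accurate expansion satisfies
\begin{equation}
\label{eq:truth}
|\Delta(\theta^*)|\leq3\epsilon.
\end{equation}

Set
$$\tau=\Gamma\epsilon,\qquad\beta=\frac{1}{\kappa\sqrt{n_0}},\qquad\alpha=\frac{\beta}{4H}.$$
Then $\Gamma=(16/\alpha)^A\sqrt{n_1}$. Together with \eqref{eq:conditions}, this gives
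\begin{equation}
\label{eq:scales}
64\epsilon\leq\tau\leq1,\qquad\alpha\tau\geq16\epsilon,\qquad M\kappa^2\tau^2\leq\epsilon.
\end{equation}

The agent maintains a compact set $\Theta$ of coefficient vectors. It is initially the ball of radius $B$, and it shrinks as constraints are imposed. The {\it width} of a node $x$ is $\max_{\theta\in\Theta}f_\theta(x)-\min_{\theta\in\Theta}f_\theta(x)$. A node is {\it wide} if its current width exceeds $\tau$. A {\it probe} starts at a wide node $x$ and proceeds as follows, for an integer $m$ chosen later.

\begin{enumerate}
\item Expand $x$. If some successor is wide, replace $x$ by that successor and repeat this step. Otherwise, impose the constraint $|\Delta(\theta)|\leq3\epsilon$.
\item Let $\bar\theta$ maximize $f_\theta(x)$ over $\Theta$. Carry out $m$ walks from $x$, one after another. At each node other than $\bot$, a walk expands the node and does the first of the following that applies.
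\begin{enumerate}
\item If some successor is wide, abandon the walks, replace $x$ by that successor, and return to step 1.
\item If $\Delta(\bar\theta)>\alpha\tau$, impose the constraint $|\Delta(\theta)|\leq3\epsilon$ for this expansion and end the probe. We call this a {\it refutation} of $\bar\theta$.
\item Choose an action $a$ that minimizes $L_a(\bar\theta)$, and move to a node drawn from $\hat p_a$.
\end{enumerate}
\item If all $m$ walks reach $\bot$, impose the constraint $f_\theta(x)\geq f_{\bar\theta}(x)-\beta\tau$ and end the probe. We call this a {\it certificate} for $x$.
\end{enumerate}

Each replacement moves $x$ to a later period. A probe therefore executes steps 1 and 2 at most $H$ times each, and it ends with a refutation or a certificate. Once the constraint of step 1 is imposed, the width of $x$ is at most $\tau+6\epsilon\leq2\tau$. Walks never move to wide nodes, so
\begin{equation}
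\label{eq:narrow}
\mbox{every node visited by a walk has width at most }2\tau.
\end{equation}

By \eqref{eq:truth}, the constraints from accurate expansions never exclude $\theta^*$. The first lemma addresses certificates. Call a walk {\it clean} if it reaches $\bot$ and all of its expansions are accurate.

\begin{lemma}
\label{le:sound}
Suppose that, at the start of step 2, $\theta^*\in\Theta$ and $f_{\theta^*}(x)<f_{\bar\theta}(x)-\beta\tau$. Then each walk is clean with probability less than $1-\beta/4$.
\end{lemma}

\begin{proof}
Let $e=f_{\bar\theta}-f_{\theta^*}$, and let $q(y)$ be the probability that a walk from $y$ is not clean. We claim that every node $y$ of period $h$ and width at most $2\tau$ satisfies
$$e(y)\leq(H+1-h)(\alpha\tau+3\epsilon)+2\tau q(y).$$
This holds at $\bot$, which we assign to period $H+1$. For any other $y$, condition on its expansion. If the expansion is inaccurate, or if case (a) or (b) applies, then the walk is not clean, and $e(y)\leq2\tau$. Otherwise, the chosen action has $L_a(\bar\theta)\leq\alpha\tau$ and $L_a(\theta^*)\geq-3\epsilon$, so
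$$e(y)=L_a(\bar\theta)-L_a(\theta^*)+\hat p_ae\leq\alpha\tau+3\epsilon+\hat p_ae.$$
No successor is wide, so the claim for period $h+1$ bounds $\hat p_ae$. Averaging over the expansion proves the claim for period $h$.

By \eqref{eq:scales}, $H(\alpha\tau+3\epsilon)\leq2H\alpha\tau=\beta\tau/2$. Hence $\beta\tau<e(x)\leq\beta\tau/2+2\tau q(x)$, and $q(x)>\beta/4$.
\end{proof}

To count probes, we use a form of the determinant argument of \cite{RVR,VRD}.

\begin{lemma}
\label{le:eluder}
Let $R\geq1$, and let $u_1,\ldots,u_n,v_1,\ldots,v_n\in\R^D$ satisfy $\|u_j\|_2\|v_i\|_2\leq R$ for all $i,j$. If $u_i^\top v_i\geq1$ for all $i$, and $|u_j^\top v_i|\leq1/\sqrt n$ for all $j<i$, then $n<10D\ln(2R)$.
\end{lemma}

\begin{proof}
Rescale so that $\|u_j\|_2\leq1$ and $\|v_i\|_2\leq R$. Let $\Psi_i=R^{-2}I+\sum_{j<i}u_ju_j^\top$. Then $v_i^\top\Psi_iv_i\leq2$, so the Cauchy-Schwarz inequality gives $u_i^\top\Psi_i^{-1}u_i\geq1/2$. Consequently $\det\Psi_{i+1}\geq\frac32\det\Psi_i$. Bounding the final determinant through the trace, we obtain
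$$(3/2)^nR^{-2D}\leq\det\Psi_{n+1}\leq\left(R^{-2}+n/D\right)^D.$$
With $y=n/D$, it follows that $e^{2y/5}\leq(3/2)^y\leq(1+y)R^2$. Since $1+y<4e^{y/5}$ for all $y\geq0$, we conclude that $e^{y/5}<4R^2$.
\end{proof}

\begin{lemma}
\label{le:count}
As long as all expansions are accurate and $\theta^*\in\Theta$, there are fewer than $n_0$ certificates and fewer than $n_1$ refutations.
\end{lemma}

\begin{proof}
Suppose there are $n_0$ certificates, for the nodes $x_1,\ldots,x_{n_0}$ in that order. Node $x_i$ was wide at some moment after all earlier certificates had been issued. At that moment $\Theta$ contained vectors $\theta_i,\theta_i'$ with $f_{\theta_i}(x_i)-f_{\theta_i'}(x_i)>\tau$, while each $x_j$ with $j<i$ had width at most $\beta\tau$. Put $u_i=\phi(x_i)$ and $v_i=(\theta_i-\theta_i')/\tau$. The bounds on the slope of $\sigma$ give $u_i^\top v_i\geq1$ and $|u_j^\top v_i|\leq\kappa\beta=1/\sqrt{n_0}$. Lemma \ref{le:eluder}, with $D=d$ and $R=2B/\epsilon$, contradicts the definition of $n_0$.

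Now consider a refutation of $\bar\theta$, at an expansion with residuals $L_a$. Let $\Theta^-$ be the set $\Theta$ just before the new constraint is imposed, and $\Theta^+$ the set just after. Both $\bar\theta$ and $\theta^*$ lie in $\Theta^-$. The expanded node has width at most $2\tau$ by \eqref{eq:narrow}, and its successors have width at most $\tau$. Hence
\begin{equation}
\label{eq:range}
|L_a(\theta)-L_a(\theta^*)|\leq3\tau\qquad\mbox{for all }\theta\in\Theta^-.
\end{equation}
For the same reason, if $\theta\in\Theta^-$, then $|\phi^\top(\theta-\theta^*)|$ is at most $2\kappa\tau$ at the expanded node and at most $\kappa\tau$ at its nonterminal successors. By Taylor's theorem and \eqref{eq:scales}, the affine function $\bar L_a(\theta)=L_a(\theta^*)+\nabla L_a(\theta^*)^\top(\theta-\theta^*)$ satisfies
\begin{equation}
\label{eq:taylor}
|L_a(\theta)-\bar L_a(\theta)|\leq\frac M2\left(4\kappa^2\tau^2+\kappa^2\tau^2\right)\leq3\epsilon\qquad\mbox{for all }\theta\in\Theta^-.
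\end{equation}
Define
$$J=\{a:L_a(\theta^*)\leq4\tau\},\qquad P(\theta)=\prod_{a\in J}\frac{2\bar L_a(\theta)}{\alpha\tau}.$$
These objects enter only the analysis. We establish three properties of the polynomial $P$.

First, $P(\bar\theta)\geq1$. Indeed, every $L_a(\bar\theta)$ exceeds $\alpha\tau$, so $\bar L_a(\bar\theta)\geq\alpha\tau-3\epsilon\geq\alpha\tau/2$.

Second, $|P(\theta)|\leq1/\sqrt{n_1}$ for all $\theta\in\Theta^+$. For each $a\in J$, \eqref{eq:truth} gives $|L_a(\theta^*)|\leq4\tau$, and then \eqref{eq:range} and \eqref{eq:taylor} give $|\bar L_a(\theta)|\leq8\tau$. Moreover, the new constraint provides an action $b$ with $|L_b(\theta)|\leq3\epsilon$. By \eqref{eq:range}, this action belongs to $J$, and by \eqref{eq:taylor}, $|\bar L_b(\theta)|\leq6\epsilon$. Therefore
$$|P(\theta)|\leq\left(\frac{16}{\alpha}\right)^{A-1}\frac{12\epsilon}{\alpha\tau}\leq\left(\frac{16}{\alpha}\right)^A\frac1\Gamma=\frac{1}{\sqrt{n_1}}.$$

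Third, $P$ is an inner product of bounded vectors in dimension $\binom{d+A}{A}$. Let $\psi(\theta)=(1,(\theta-\theta^*)/(2B))\in\R^{d+1}$, which has norm at most $\sqrt2$. Put
$$g_a=\frac{2}{\alpha\tau}\big(L_a(\theta^*),\ 2B\,\nabla L_a(\theta^*)\big)\quad\mbox{for }a\in J,$$
and $g_a=(1,0,\ldots,0)$ for $a\notin J$. For $a\in J$, we have $|L_a(\theta^*)|\leq4B$ and $\|\nabla L_a(\theta^*)\|_2\leq2$. By \eqref{eq:scales}, every $g_a$ thus has norm at most $B/(\sqrt2\,\epsilon)$. Let $u$ be the orthogonal projection of $g_1\otimes\cdots\otimes g_A$ onto the symmetric tensors, which form a space of dimension $\binom{d+A}{A}$. Then $P(\theta)=u^\top\psi(\theta)^{\otimes A}$, and the norms of the two vectors have product at most $(B/\epsilon)^A$.

Finally, suppose there are $n_1$ refutations, of $\bar\theta_1,\ldots,\bar\theta_{n_1}$ in that order, with corresponding tensors $u_1,\ldots,u_{n_1}$. Put $v_i=\psi(\bar\theta_i)^{\otimes A}$. For $j<i$, the vector $\bar\theta_i$ lies in the set $\Theta^+$ of refutation $j$. The three properties let us apply Lemma \ref{le:eluder} with $D=\binom{d+A}{A}$ and $R=(B/\epsilon)^A$, which contradicts the definition of $n_1$.
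\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Take $m=1$, and keep $\Theta$ from one episode to the next. At a state $s$ where no pair $(s,a)$ is wide, the agent picks any $\theta\in\Theta$ and plays an action that maximizes $f_\theta(s,a)$. At the first state of an episode that has a wide pair, it starts a probe from that pair. When the probe ends, it finishes the episode arbitrarily.

The probe fits within the episode. A walk's expansion of $x$ repeats the one just made in step 1 and needs no new interaction. Every other expansion after the first is of a successor of the node last expanded, and so amounts to playing an action at the current state.

Walks are deterministic here, with ties broken by a fixed rule. By Lemma \ref{le:sound}, a walk cannot reach $\bot$ if the resulting certificate would exclude $\theta^*$. Thus $\theta^*$ always remains in $\Theta$, and by Lemma \ref{le:count}, fewer than $n_0+n_1$ episodes contain a probe.

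In an episode without a probe, $|f_\theta(s,a)-Q^*(s,a)|\leq\tau+\epsilon$ for every action at every visited state. Each chosen action therefore satisfies $V^*(s)-Q^*(s,a)\leq2(\tau+\epsilon)$. These differences sum to the loss of the episode, which is at most $2H(\tau+\epsilon)\leq3H\tau\leq\epsilon'$. The agent knows which episodes contain no probe, and one of the first $n_0+n_1$ is of this kind.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stochastic}]
Let
$$N=n_0+n_1,\qquad m=\left\lceil\frac4\beta\ln\frac{2NH}{\epsilon}\right\rceil,\qquad K=H+NH(1+mH).$$
Each expansion uses $n=\lceil8\epsilon^{-2}\ln(4AK/\epsilon)\rceil$ simulator calls per action. At each state of the real episode, the agent expands that state once. While some successor of this expansion is wide, it runs a probe from that successor. It then picks any $\theta\in\Theta$ and plays an action that maximizes $\hat r_a+\hat p_af_\theta$. If it completes $N$ probes in total, or if $\Theta$ becomes empty, it stops calling the simulator and acts arbitrarily.

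There are at most $K$ expansions, and hence at most $AnK$ calls. Since $1/\epsilon\geq\Gamma$, each of $A$, $H$, $N$, $m$, and $K$ is bounded by a fixed power of $1/\epsilon$. This gives the stated bound on the number of calls.

A sampled reward plus the optimal value of the sampled next state lies in $[-2,2]$. By Hoeffding's inequality, the probability that some expansion is inaccurate is at most $2AKe^{-n\epsilon^2/8}\leq\epsilon/2$. If all expansions are accurate, $\theta^*$ can be excluded only by a certificate that follows $m$ clean walks under the hypothesis of Lemma \ref{le:sound}. Walks use fresh samples, and step 2 is executed at most $NH$ times, so this has probability at most $NHe^{-m\beta/4}\leq\epsilon/2$.

Hence, with probability at least $1-\epsilon$, all expansions are accurate and $\theta^*$ stays in $\Theta$. On this event, Lemma \ref{le:count} shows that the limit of $N$ probes is not reached. When the agent acts at a state $s$, no successor is wide, so
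$$|\hat r_a+\hat p_af_\theta-Q^*(s,a)|\leq\tau+2\epsilon\qquad\mbox{for every }a.$$
The chosen action thus satisfies $V^*(s)-Q^*(s,a)\leq2\tau+4\epsilon$. Off this event, the same difference is at most $3$. The expected loss of the episode is the expected sum of these differences, which is at most
$$H(2\tau+4\epsilon)+3H\epsilon\leq3H\tau\leq\epsilon'.$$
This completes the proof.
\end{proof}

\end{document}
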